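# Brownian and Lipschitz weights in deep residual networks trained by sign descent and Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization bound of Marion (2023) for residual networks is independent of the depth when the weights are a Lipschitz function of the layer. Gradient flow preserves this property. We ask whether Adam does, and we compare it with sign descent, its usual simplified model. For training with label noise over $\eta^{-2}$ steps of size $\eta$, the two behave in opposite ways. Under sign descent, even a weight-tied initialization acquires the regularity of a Brownian path in depth. Its quadratic variation is $4/\pi$ times the accumulated length of an explicit curve on a sphere. Under Adam, the weights stay within $O(\eta)$ of a Lipschitz path, and this correction is necessary. The estimates are uniform in the depth and the step size.

## 1 Introduction

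A residual network of the form
$$H_k=H_{k-1}+\frac1L W_k\,\sigma(H_{k-1}),\qquad 1\le k\le L, \tag{1}$$
is a discretization of a neural ordinary differential equation (Chen et al., 2018), and its weights can be viewed as a path indexed by $t=k/L$. Marion (2023) relates generalization to the regularity of this path through two quantities,
$$K=L\max_k\|W_{k+1}-W_k\|_\infty\qquad\text{and}\qquad Q=\sum_k\|W_{k+1}-W_k\|_F^2 .$$
The first enters his bound, which is depth-independent when $K=O(1)$. The square root of the second is the penalty used in his experiments. Lipschitz weights have $Q=O(1/L)$, whereas weights sampled from a Brownian path have $Q$ of order one.

The theoretical support for $K=O(1)$ after training comes from gradient flow. The experiments of that paper, however, use Adam (Kingma and Ba, 2015). This raises a question: *does Adam keep a smoothly initialized network smooth in depth?*

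There is a reason for doubt. The gradient of (1) is Lipschitz in depth, but Adam divides each coordinate by an estimate of its magnitude. When both memory parameters are zero, Adam becomes sign descent. This algorithm adds a jump to the weights wherever the gradient changes sign from one layer to the next.

We answer the question for the squared loss with Gaussian label noise. We follow training for up to order $\eta^{-2}$ steps of size $\eta$, the time scale on which such noise moves the parameters by an amount of order one. Like Marion (2023), we work with general parameterized dynamics that include (1).

**Contributions.** For sign descent, we prove a non-asymptotic formula for the quadratic variation of the weights along any partition of the layers (Theorem 1). In particular, $Q$ does not vanish as $L\to\infty$. The limiting weights are Hölder continuous of every order below $1/2$ and have positive quadratic variation on every interval (Corollary 1). On shorter time scales we identify their law exactly (Theorem 2). To our knowledge, this is the first proof that training creates Brownian regularity in depth from a smooth initialization. For Adam, we prove that the weights remain within $O(\eta)$ of a path with $K=O(1)$ (Theorem 3), although the first step leaves a jump of size $2\eta$ that later steps do not remove (Proposition 6).

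**Organization of the paper.** Section 2 reviews related work. Section 3 describes the setting and treats sign descent. Section 4 treats Adam and compares our results with earlier ones. Section 5 concludes. The proofs are in the Appendix.

## 2 Related work

**Regularity of the weights in depth.** Sander et al. (2022) show that training preserves Lipschitz weights in linear residual networks, and Marion et al. (2024) prove this for gradient flow on nonlinear ones. Rough weights have been studied as a choice of initialization (Marion et al., 2022; Benning et al., 2026). For trained networks, Cohen et al. (2021) report rough weights in experiments, and Cont et al. (2022) prove an upper bound on the 2-variation. Jeong et al. (2026) study the similarity of adjacent layers experimentally, including under Adam.

**Sign descent and Adam.** Sign descent (Bernstein et al., 2018) is often used to explain the behavior of Adam (Balles and Hennig, 2018; Kunstner et al., 2023). We exhibit a property on which the two disagree even as the step size vanishes.

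**Training with label noise.** The motion of noisy algorithms along a manifold of minimizers is studied by Blanc et al. (2020) and Li et al. (2022), and for Adam by Li et al. (2025). These works do not address regularity across layers as the depth diverges. Our control of the drift adapts the change of variables of Katzenberger (1991), and our treatment of Adam's memory uses the Poisson equation method of Benveniste et al. (1990). The link between random sign changes and spherical length is classical (Edelman and Kostlan, 1995).

## 3 Depth regularity under sign descent

### 3.1 Learning procedure

**Model.** Let $f_1,\dots,f_m$ be smooth, globally Lipschitz vector fields on $\mathbb R^d$, with $d\ge2$. We stack $n$ inputs into $x\in\mathbb R^{nd}$ and their targets into $y\in\mathbb R^{nd}$, and let each $f_i$ act blockwise. For $\theta=(\theta(1),\dots,\theta(L))\in(\mathbb R^m)^L$, the network is
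$$H_0=x,\qquad H_k=H_{k-1}+\frac1L\sum_{i=1}^m\theta_i(k)f_i(H_{k-1}),\qquad F(\theta)=H_L .$$
Its residual is $r(\theta)=F(\theta)-y$. With $J_k=\partial H_L/\partial H_k$, its *sensitivities* are
$$a_i(\theta,k)=L\,\frac{\partial F}{\partial\theta_i(k)}=J_kf_i(H_{k-1})\in\mathbb R^{nd}.$$
We write $\hat a_i=a_i/|a_i|$, where $|\cdot|$ is the Euclidean norm, and $\angle\in[0,\pi]$ for the angle between two vectors.

For a sequence $v$ indexed by layers, let
$$\nabla v(k)=L\big(v(k+1)-v(k)\big),\qquad \|v\|_{\rm Lip}=\|v\|_\infty+\|\nabla v\|_\infty .$$
We identify $v$ with the piecewise linear function on $[0,1]$ that equals $v(k)$ at $k/L$ and is constant beyond the extreme nodes. Its modulus of continuity at scale $h$ is $\operatorname{osc}_h(v)$.

**Optimizer.** We initialize at $\theta^0(k)=\theta^\star(k/L)$ for a fixed Lipschitz function $\theta^\star$. At step $j\ge0$, the loss is $\frac12|F(\theta)-y+\xi^j|^2$, where the $\xi^j$ are independent standard Gaussian vectors. Any other noise level reduces to this one by rescaling the state. Writing $r^j=r(\theta^j)$, the gradient multiplied by $L$ is
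$$g^j_i(k)=\langle a_i(\theta^j,k),\,r^j+\xi^j\rangle .$$
Starting from $\mu^0=\nu^0=0$, the algorithm computes, entry by entry,
$$\mu^{j+1}=\beta_1\mu^j+(1-\beta_1)g^j,\qquad \nu^{j+1}=\beta_2\nu^j+(1-\beta_2)(g^j)^2, \tag{2}$$
$$\theta^{j+1}=\theta^j-\eta\,c_ju^j,\qquad u^j=\frac{\mu^{j+1}}{\sqrt{\nu^{j+1}}},\qquad c_j=\frac{\sqrt{1-\beta_2^{j+1}}}{1-\beta_1^{j+1}} .$$
*Sign descent* is the case $\beta_1=\beta_2=0$. *Adam* is the case $\beta_1\ge0$, $\beta_1^2<\beta_2<1$, which includes the default values. We set the stabilizing constant in the denominator to zero, since any fixed positive value would eventually dominate gradients of order $1/L$.

Fix $R,\lambda,S>0$. We call $\theta$ *regular* if
$$\|\theta\|_\infty\le R,\qquad \min_{i,k}|a_i(\theta,k)|\ge\lambda,\qquad \frac1L\sum_{i,k}a_i(\theta,k)a_i(\theta,k)^\top\succeq\lambda I .$$
That is, the weights are bounded, no parameter is inactive on the whole sample, and the tangent kernel is nondegenerate. We assume that $\theta^0$ is regular. Given $N\ge1$ with
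$$s:=N\eta^2\le S,$$
training stops at the first step $\tau$ such that $\tau=N$ or $\theta^\tau$ is not regular. Proposition 3 gives conditions under which $\tau=N$ with high probability.

Constants $c,C>0$ may depend on the fields, $x$, a bound on $|y|$, $\theta^\star$, $R,\lambda,S,\beta_1,\beta_2$, and the exponents in use. **They never depend on $L$, $\eta$ or $N$.** Throughout, $\eta$ is smaller than such a constant.

### 3.2 Quadratic variation of the trained weights

Our analysis rests on two estimates. The first says that the sensitivities are Lipschitz in depth, however rough the weights are. Here $D$ denotes the differential.

**Proposition 1 (Regularity of the sensitivities).** *For $\|\theta\|_\infty\le R+1$ and every $u$,*
$$\|a(\theta)\|_{\rm Lip}\le C,\qquad\|Da(\theta)[u]\|_{\rm Lip}\le C\|u\|_\infty,\qquad\|D^2a(\theta)[u,u]\|_{\rm Lip}\le C\|u\|_\infty^2 .$$

The second limits the roughness that sign descent can produce.

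**Proposition 2 (Modulus of continuity of the weights).** *For sign descent, $0<\alpha<1/2$ and $h>0$,*
$$\mathbb E\max_{j\le\tau}\operatorname{osc}_h(\theta^j)\le C\big(h^\alpha+\eta\log(1/\eta)\big).$$

The updates have total size up to $N\eta\asymp1/\eta$, so this bound requires cancellations, both in their random part and in their conditional mean.

At each step, $k\mapsto\hat a_i(\theta^j,k)$ traces a curve on the unit sphere. Its length up to layer $k$, accumulated over training, is
$$\Lambda_i(k)=\eta^2\sum_{j<\tau}\ \sum_{k'<k}\angle\big(a_i(\theta^j,k'),\,a_i(\theta^j,k'+1)\big).$$

**Theorem 1 (Quadratic variation under sign descent).** *Let $h\le1$, and let $k_0<\dots<k_M$ be layers with gaps at most $hL$. For sign descent and every $i$,*
$$\mathbb E\left|\sum_{q<M}\big(\theta_i^\tau(k_{q+1})-\theta_i^\tau(k_q)\big)^2-\frac4\pi\big(\Lambda_i(k_M)-\Lambda_i(k_0)\big)\right|\le C\max(h,\eta^2)^{1/8}.$$

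The sum of squared increments therefore has approximately the same value at every fine resolution, as it does for Brownian motion. The case $h=1/L$ gives $Q\approx\frac4\pi\sum_i\Lambda_i(L)$.

The constant has a simple origin. A random hyperplane meets a spherical curve $1/\pi$ times per unit length, and each intersection produces a jump whose square is $4\eta^2$. The difficulty is that these jumps could be strongly correlated across layers, because the curve might retrace itself many times. Proposition 2 limits this effect by controlling how fast the velocity of the curve varies.

We next give conditions under which $\Lambda$ is nontrivial. Let $\dot H_t=\sum_i\theta_i^\star(t)f_i(H_t)$ with $H_0=x$. Let $J_t$ be the Jacobian of this flow from time $t$ to time $1$, and put $a_i^\star(t)=J_tf_i(H_t)$. Then
$$\dot a_i^\star(t)=J_t\sum_{i'}\theta_{i'}^\star(t)\,\big(Df_i\,f_{i'}-Df_{i'}\,f_i\big)(H_t), \tag{3}$$
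so the curves move because the vector fields do not commute.

**Assumption 1.** (a) The vectors $a_i^\star(t)$, over all $i$ and $t$, span $\mathbb R^{nd}$. (b) For every $i$ and $t$, the vectors $a_i^\star(t)$ and $\dot a_i^\star(t)$ are linearly independent.

Whenever we make this assumption, we take $R$ and $L$ large enough and $\lambda$ small enough. Section 3.3 shows that it holds generically for weight-tied tanh networks.

**Proposition 3 (Training does not stop early).** *Under Assumption 1, there are $\rho,\rho_0>0$ with the following properties. Every $\theta$ with $\|\theta-\theta^0\|_\infty\le\rho$ is regular and satisfies $\angle(a_i(\theta,k),a_i(\theta,k+1))\ge\lambda/L$ for all $i,k$. If $|r^0|\le\rho_0$, then for either optimizer, with probability at least $1-Cs^{1/4}$, all iterates stay in this ball and $\tau=N$.*

**Corollary 1 (Brownian regularity in the deep limit).** *Consider sign descent under Assumption 1, with $|r^0|\le\rho_0$ and $N=\lfloor S/\eta^2\rfloor$. Along any sequence with $L\to\infty$ and $\eta\to0$, the pair $(\theta^\tau,\Lambda)$ is tight for uniform convergence on $[0,1]$. Every limit in law $(\theta,\Lambda)$ satisfies, almost surely and for every $i$:*

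1. *$\theta_i$ is $\alpha$-Hölder for every $\alpha<1/2$;*
2. *the quadratic variation of $\theta_i$ on $[0,t]$ along the dyadic partitions is $\frac4\pi\Lambda_i(t)$;*
3. *$\Lambda_i$ is Lipschitz and strictly increasing.*

Thus the limiting weights have infinite variation on every interval, and no reparameterization of depth makes them Lipschitz. At finite depth, $Q\le mK^2/L$, so $K$ grows at least like $\sqrt L$.

On shorter time scales we can identify the limit. Let $Z$ be the centered Gaussian process with
$$\mathbb E\,Z_i(t)Z_{i'}(t')=1-\frac2\pi\angle\big(a_i^\star(t),a_{i'}^\star(t')\big).$$
It is the odd version of Lévy's (1959) Brownian motion on the sphere, evaluated along the curves $\hat a_i^\star$. Define also the finite-rank projection
$$(\Pi v)_i(t)=\Big\langle\hat a_i^\star(t),\,\Gamma_\star^{-1}\sum_{i'}\int_0^1a_{i'}^\star v_{i'}\Big\rangle,\qquad\Gamma_\star=\sum_i\int_0^1\frac{a_i^\star a_i^{\star\top}}{|a_i^\star|}.$$

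**Theorem 2 (Gaussian limit).** *Consider sign descent under Assumption 1, with $r^0=0$. If $L\to\infty$, $N\eta\to\infty$ and $N\eta^2\to0$, then*
$$\frac{\theta^\tau-\theta^0}{\eta\sqrt N}\ \longrightarrow\ Z-\Pi Z\qquad\text{in law in }C([0,1],\mathbb R^m).$$

The term $\Pi Z$ is continuously differentiable. Since $\mathbb E(Z_i(t)-Z_i(t'))^2=\frac4\pi\angle(a_i^\star(t),a_i^\star(t'))$, the rescaled increments of the limit near $t$ converge to a Brownian motion with variance parameter $\frac4\pi|\frac{d}{dt}\hat a_i^\star(t)|$.

### 3.3 Application to neural networks

Model (1) corresponds to $m=d^2$ and $f_{pq}(h)=\sigma(h_q)e_p$, where $(e_p)$ is the canonical basis.

**Proposition 4 (Generic weight-tied initializations).** *Let $\sigma=\tanh$ and $n,d\ge2$. For Lebesgue-almost every $(W,x)$, the constant path $\theta^\star\equiv W$ satisfies Assumption 1.*

No relation between the width and the sample size is required. For an open set of targets, sign descent therefore takes a network with $K=0$ to one in which every weight has Brownian regularity in depth.

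## 4 Depth regularity under Adam

### 4.1 Lipschitz bound

Adam's update is singular only where all past gradients vanish. After a few steps, independent noise makes it unlikely that they are all small at the same layer. To use this over $\eta^{-2}$ steps, we must also average out the memory of the algorithm.

Given the past, an entry of $g^j$ has the law of $\varsigma(w+\zeta)$, where $\varsigma=|a|$, $w=\langle\hat a,r\rangle$ and $\zeta$ is standard Gaussian. Let $(\mu',\nu')$ be the result of one step of (2) from $(\mu,\nu)$ with this gradient.

**Proposition 5 (Averaging the memory).** *For Adam, there are a smooth odd function $\psi$, positive on $(0,\infty)$ and with $\psi'(0)>0$, and a $C^2$ function $\chi$ defined for $\nu,\varsigma>0$, such that*
$$\mathbb E\Big[\frac{\mu'}{\sqrt{\nu'}}+\chi(\mu',\nu',\varsigma,w)\Big]=\psi(w)+\chi(\mu,\nu,\varsigma,w).$$
*For $(\varsigma,w)$ in a compact subset of $(0,\infty)\times\mathbb R$, the function $\chi$ and its derivatives up to order two are bounded by $C(1+|\mu|+\nu+1/\nu)^5$.*

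**Theorem 3 (Lipschitz weights under Adam).** *For Adam, there are random weights $\vartheta$ such that*
$$\|\theta^\tau-\vartheta\|_\infty\le C\eta\quad\text{almost surely},\qquad\mathbb E\|\vartheta\|_{\rm Lip}\le C .$$
*In particular, every limit in law of $\theta^\tau$ as $L\to\infty$ and $\eta\to0$ is almost surely Lipschitz.*

With probability at least $1-\delta$, the trained weights are thus within $C\eta$ of the class of Marion (2023) with $K=C/\delta$. The weights $\vartheta$ are explicit: from the sum of the updates, remove a bounded number of initial terms and the factors $c_j$. Some correction of this size is unavoidable, because the first step of Adam is a step of sign descent.

**Proposition 6 (The first step leaves a jump).** *Consider Adam under Assumption 1, with $\eta$ and $N$ fixed. For every $\delta>0$,*
$$\liminf_{L\to\infty}\ \mathbb P\Big(\max_{i,k}|\theta_i^\tau(k+1)-\theta_i^\tau(k)|\ge2\eta-\delta\Big)\ge c .$$

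### 4.2 Comparison with other results

Marion et al. (2024) allow more general residual blocks than ours. They bound $K$ for gradient flow over a finite time, and for all time when a Polyak–Łojasiewicz inequality makes the gradient decay. Our updates do not decay, and summing their Lipschitz constants would give a bound of order $1/\eta$ at best. Theorem 3 is uniform in $\eta$, for an update that is itself singular.

Cont et al. (2022) show, under a different scaling, that limits of weights trained by gradient descent have finite 2-variation. This is compatible with smooth weights. Theorem 1 computes the quadratic variation, and Corollary 1 proves that it is positive.

Finally, roughness does not imply poor generalization, since there are depth-independent bounds that do not involve $K$ (Huang et al., 2026). Our results show that the relevance of bounds based on $K$, and of the penalty $Q$, depends on the optimizer.

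## 5 Conclusion

From the same smooth initialization, sign descent produces weights with Brownian regularity in depth, whereas Adam produces Lipschitz weights up to an error of the order of the step size. Our proofs require smooth activations and full-batch gradients with Gaussian label noise. The cases of ReLU and of minibatch noise remain open, as does the uniqueness of the limit law in Corollary 1. It would also be interesting to study other discontinuous updates, such as the sign of a momentum or the polar factor of a square gradient matrix.

# Appendix

**Organization of the Appendix.** The proofs follow the order of the statements, except that the Adam case of Proposition 3 is completed in Section A.9.

## A Proofs

We write $\mathbb E_j$ and $\mathbb P_j$ for conditioning on $\xi^0,\dots,\xi^{j-1}$. Quantities attached to steps that are not performed are set to zero. For both optimizers, $\|u^j\|_\infty\le C$ and $\sum_j|c_j-1|\le C$. For Adam, the first bound follows from Cauchy–Schwarz and $\beta_1^2<\beta_2$.

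We use the Hilbert norm $\|v\|_{\mathcal H}^2=|v(1)|^2+\frac1L\sum_k|\nabla v(k)|^2$. It satisfies
$$\|v\|_\infty\le2\|v\|_{\mathcal H},\qquad\operatorname{osc}_h(v)\le\sqrt h\,\|v\|_{\mathcal H},\qquad\|v\|_{\mathcal H}\le\|v\|_{\rm Lip}.$$
We also use two standard results.

* *Burkholder–Rosenthal inequality* (Pinelis, 1994). For $p\ge2$ and martingale differences $X^0,\dots,X^{N-1}$ in a Hilbert space,
$$\Big\|\max_j\Big|\sum_{l<j}X^l\Big|\Big\|_{L^p}\le C_p\Big\|\Big(\sum_l\mathbb E_l|X^l|^2\Big)^{1/2}\Big\|_{L^p}+C_p\big\|\max_l|X^l|\big\|_{L^p}\le2C_p\sqrt N\max_l\|X^l\|_{L^p}. \tag{4}$$
* *Kolmogorov's criterion.* Suppose a process in a normed space satisfies $\|X(0)\|_{L^p}\le A$ and $\|X(t)-X(t')\|_{L^p}\le A|t-t'|^{1/2}$ on a uniform grid of $[0,1]$. Then, for $0<\alpha<1/2-1/p$, the $\alpha$-Hölder norm of its linear interpolation has $L^p$ norm at most $C_{\alpha,p}A$.

### A.1 Proof of Proposition 1

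Put $X(k)=(H_{k-1},J_k)$. We have $H_0=x$, $J_L=I$, and
$$\nabla X(k)=\Big(\sum_i\theta_i(k)f_i(H_{k-1}),\ -J_{k+1}\sum_i\theta_i(k+1)Df_i(H_k)\Big). \tag{5}$$
The discrete Grönwall inequality, applied forward to $H$ and then backward to $J$, gives $\|X\|_\infty\le C$. Differentiating (5) once or twice in the direction $u$ gives linear recursions with bounded coefficients, zero boundary values, and forcing terms of order $\|u\|_\infty$ or $\|u\|_\infty^2$. Hence $\|DX[u]\|_\infty\le C\|u\|_\infty$ and $\|D^2X[u,u]\|_\infty\le C\|u\|_\infty^2$. Substituting back into (5) and its derivatives gives the same three bounds in the Lipschitz norm. They pass to $\phi(X)$ for any fixed smooth $\phi$, and $a$ has this form. ∎

We record two consequences. Let $\mathcal R^+$ be the set of weights within a small fixed uniform distance of the regular ones. On $\mathcal R^+$, the regularity conditions hold with $R+1$ and $\lambda/2$, so $\hat a$ and $|a|$ also have the form $\phi(X)$ and satisfy Proposition 1. For $j<\tau$, the segment $[\theta^j,\theta^{j+1}]$ lies in $\mathcal R^+$.

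Next, the discrete chain rule reads
$$\nabla\phi(X)(k)=\Big(\int_0^1D\phi\big((1-z)X(k)+zX(k+1)\big)\,dz\Big)\nabla X(k). \tag{6}$$
With (5), it shows that each $v\in\{a,\hat a,|a|\}$ satisfies, on $\mathcal R^+$,
$$\nabla v(k)=P_0(k)\theta(k)+P_1(k)\theta(k+1). \tag{7}$$
The coefficients $P_0,P_1$ are smooth functions of $(X(k),X(k+1))$, so they too satisfy the bounds of Proposition 1.

### A.2 Proof of Proposition 2

We first control the drift, in a form that also applies to Adam. On $\mathcal R^+$, define
$$\mathcal Au=DF[u]=\frac1L\sum_{i,k}a_i(k)u_i(k),\qquad(\mathcal Bz)_i(k)=\langle\hat a_i(k),z\rangle,$$
$$\Gamma=\mathcal A\mathcal B=\frac1L\sum_{i,k}\frac{a_i(k)a_i(k)^\top}{|a_i(k)|}\succeq cI,\qquad G=\mathcal B\Gamma^{-1}r .$$
By Proposition 1, $G$ has bounded first and second derivatives from the uniform norm to the Lipschitz norm, and $\|G\|_{\rm Lip}\le C|r|$.

**Lemma 1.** *Let $\psi$ be smooth, odd and positive on $(0,\infty)$, with $\psi'(0)>0$. Put $b(\theta)=\psi(\mathcal Br)$ entrywise, and let $p\ge2$. Suppose that, for $j<\tau$,*
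$$c_ju^j=b(\theta^j)+\Delta^j+\chi^j-\chi^{j+1}+\varepsilon^j, \tag{8}$$
*where the $\Delta^j$ are martingale differences, $\|\Delta^j\|_\infty$ and $\|\chi^j\|_\infty$ are bounded in $L^p$, and $\sum_j\|\varepsilon^j\|_\infty$ has $L^p$ norm at most $C(1+N\eta)$. Set $B^j=\eta\sum_{l<j}b(\theta^l)$. Then each of*
$$\eta\sum_{j<\tau}|r^j|^2,\qquad\max_{j\le\tau}\Big\|B^j+\eta\sum_{l<j}DG(\theta^l)[\Delta^l]\Big\|_{\rm Lip},\qquad\max_{j\le\tau}\|B^j\|_{\mathcal H}$$
*is at most $C|r^0|+\Upsilon$, where $\|\Upsilon\|_{L^p}\le Cs^{1/4}$.*

*Proof.* Let $\Phi$ map $\mathcal R^+$ to a normed space, with bounded first and second derivatives. Expand each $\Phi(\theta^{l+1})-\Phi(\theta^l)$ to first order, insert (8), and sum the terms $\chi^l-\chi^{l+1}$ by parts. Since $D\Phi$ changes by $O(\eta)$ per step,
$$\Phi(\theta^j)-\Phi(\theta^0)=-\eta\sum_{l<j}D\Phi(\theta^l)\big[b(\theta^l)+\Delta^l\big]+O(\mathcal E),\qquad j\le\tau, \tag{9}$$
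where
$$\mathcal E=s+\eta\max_l\|\chi^l\|_\infty+\eta^2\sum_l\|\chi^l\|_\infty+\eta\sum_l\|\varepsilon^l\|_\infty .$$
Bounding the maximum by the root of the sum of squares, and using $\eta\le\sqrt s$, gives $\|\mathcal E\|_{L^p}\le C\sqrt s$.

Take first $\Phi=|r|^2$. The residual is bounded on $\mathcal R^+$ and $w\psi(w)\ge cw^2$ on bounded sets, so
$$D\Phi[b]=\frac2L\sum_{i,k}|a_i(k)|\,\langle\hat a_i(k),r\rangle\,\psi(\langle\hat a_i(k),r\rangle)\ge c|r|^2 .$$
By (4), the martingale in (9) is $O(\sqrt s)$ in $L^p$, uniformly in $j$. Thus
$$\max_{j\le\tau}|r^j|^2+\eta\sum_{j<\tau}|r^j|^2\le C|r^0|^2+\Upsilon_1,\qquad\|\Upsilon_1\|_{L^p}\le C\sqrt s. \tag{10}$$
This proves the first bound.

Take next $\Phi=G$. In the Lipschitz norm,
$$DG[u]=\mathcal B\Gamma^{-1}\mathcal Au+O(|r|\,\|u\|_\infty),\qquad b=\psi'(0)\mathcal Br+O(|r|^2).$$
Since $\mathcal B\Gamma^{-1}\mathcal A\mathcal B=\mathcal B$, we get $DG[b]=b+O(|r|^2)$. Therefore (9) yields
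$$\Big\|B^j+\eta\sum_{l<j}DG(\theta^l)[\Delta^l]\Big\|_{\rm Lip}\le C\Big(|r^0|+|r^j|+\eta\sum_{l<j}|r^l|^2+\mathcal E\Big). \tag{11}$$
With (10), this proves the second bound. The third follows by applying (4) in $\mathcal H$ to the martingale in (11). ∎

For sign descent, the lemma applies with $\psi(w)=\mathbb E\operatorname{sign}(w+\zeta)$, $\Delta^j=u^j-\mathbb E_ju^j$ and $\chi^j=\varepsilon^j=0$. We have
$$\theta^j=\theta^0-B^j-\mathcal M^j,\qquad\mathcal M^j=\eta\sum_{l<j}\Delta^l. \tag{12}$$

To control $\mathcal M$, let $e,e'$ be unit vectors and $z\sim\mathcal N(r,I)$, with $|r|\le C$. Then
$$\mathbb P\big(\operatorname{sign}\langle e,z\rangle\ne\operatorname{sign}\langle e',z\rangle\big)=\frac{\angle(e,e')}{\pi}\big(1+O(|r|^2)\big). \tag{13}$$
Indeed, project onto a plane containing $e,e'$, and let $r'$ be the projection of $r$. The polar angle of the projected vector, taken modulo $\pi$, has density
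$$\frac1\pi\int_0^\infty\varrho\,e^{-(\varrho^2+|r'|^2)/2}\cosh(\varrho\langle r',v\rangle)\,d\varrho=\frac{1+O(|r|^2)}\pi$$
in the direction $v$. The event in (13) corresponds to an arc of length $\angle(e,e')$.

Work with one coordinate $i$. By (13) and Proposition 1, $\mathbb E_j|u^j(k+1)-u^j(k)|\le C/L$. The oscillation of $\Delta^j$ on an interval $I\subset[0,1]$ is therefore at most $4$ and has conditional mean at most $C|I|$. For $|t-t'|\ge1/N$, inequality (4) gives
$$\big\|\max_j|\mathcal M^j(t)-\mathcal M^j(t')|\big\|_{L^p}\le C\eta\big(\sqrt{N|t-t'|}+1\big)\le C\sqrt{s|t-t'|},$$
and also $\|\max_j|\mathcal M^j(0)|\|_{L^p}\le C\sqrt s$. Let $\widetilde{\mathcal M}^j$ interpolate $\mathcal M^j$ on the grid of mesh $1/N$. Kolmogorov's criterion, with $p$ large, bounds its Hölder norm.

On one cell of this grid, let $\Sigma$ be the sum over $j$ of the oscillations of $\Delta^j$. Successive conditioning gives $\mathbb Ee^\Sigma\le(1+C/N)^N\le C$. The maximum of $\Sigma$ over the $N$ cells thus has mean at most $C\log(2N)$. Altogether,
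$$\mathbb E\max_j\|\widetilde{\mathcal M}^j\|_{C^\alpha}\le C\sqrt s,\qquad\mathbb E\max_j\|\mathcal M^j-\widetilde{\mathcal M}^j\|_\infty\le C\eta\log(2N). \tag{14}$$
Proposition 2 follows from (12), (14) and Lemma 1. ∎

### A.3 Proof of Theorem 1

Fix $i$ and omit it from the notation. Put
$$\delta=\max(h,\eta^2),\qquad\ell=\delta^{3/4},\qquad h_q=\frac{k_{q+1}-k_q}L,\qquad\partial_qv=v(k_{q+1})-v(k_q).$$
Then $h\le\ell\le1$ and $\sum_qh_q\le1$. For $j<\tau$, let
$$\omega^j=\max_{|k-k'|\le2\ell L}|\nabla\hat a(\theta^j,k)-\nabla\hat a(\theta^j,k')| .$$
By (7), $\omega^j\le C\ell+C\operatorname{osc}_{2\ell}(\theta^j)$. Proposition 2 with $\alpha=1/3$ gives
$$\mathbb E\max_{j<\tau}\omega^j\le C\delta^{1/4}. \tag{15}$$

*Sharp crossings.* At step $j$, write $z=r^j+\xi^j$ and $\gamma(k)=\langle\hat a(\theta^j,k),z\rangle$. Call cell $q$ a *crossing* if $\gamma$ has opposite signs at its endpoints. Call the crossing *sharp* if moreover $|\gamma(k_q)|>h_q\omega^j|z|$.

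By (13), a crossing has conditional probability at most $Ch_q$. The direction $z/|z|$ has a bounded density on the sphere, so a crossing that is not sharp has conditional probability at most $Ch_q\omega^j$.

A sharp crossing contains an index $k$ with $|\nabla\gamma(k)|>\omega^j|z|$. Hence $\nabla\gamma$ has constant sign within distance $2\ell L$ of $k$. Since cells have length at most $\ell L$, no cell with left endpoint in $(k_q,k_q+\ell L]$ is a crossing. There are thus at most $2/\ell$ sharp crossings at each step.

*Reduction to sharp crossings.* Let $T_q^j=\partial_qu^j$ if $q$ is a sharp crossing, and $T_q^j=0$ otherwise. Put $\bar T^j=T^j-\mathbb E_jT^j$ and $V^j=\eta\sum_{l<j}\bar T^l$, viewed as vectors in $\mathbb R^M$. Then
$$|\bar T^j|^2\le C/\ell,\qquad\mathbb E_j|\bar T^j|^2\le C,\qquad\mathbb E|V^j|^2\le C. \tag{16}$$
Orthogonality of martingale differences and (15) give
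$$\mathbb E\sum_q(\partial_q\mathcal M^\tau-V_q^\tau)^2\le C\eta^2\,\mathbb E\sum_{j<\tau}\omega^j\le C\delta^{1/4}.$$
Moreover $\sum_q(\partial_qv)^2\le h\|v\|_{\mathcal H}^2$, which we apply to $v=\theta^0-B^\tau$. By (12), Lemma 1 and Cauchy–Schwarz,
$$\mathbb E\Big|\sum_q(\partial_q\theta^\tau)^2-|V^\tau|^2\Big|\le C\delta^{1/8}. \tag{17}$$

*Concentration.* Expanding the square,
$$|V^\tau|^2-\eta^2\sum_{j<\tau}\mathbb E_j|\bar T^j|^2=2\eta\sum_{j<\tau}\langle V^j,\bar T^j\rangle+\eta^2\sum_{j<\tau}\big(|\bar T^j|^2-\mathbb E_j|\bar T^j|^2\big).$$
Both sums on the right are martingales. Since $T^j$ has at most $2/\ell$ nonzero entries,
$$\mathbb E_j\langle V^j,\bar T^j\rangle^2\le\mathbb E_j\langle V^j,T^j\rangle^2\le\frac C\ell\sum_q(V_q^j)^2h_q\le\frac{Ch}\ell|V^j|^2 .$$
By (16), the two martingales have variances at most $Ch/\ell$ and $C\eta^2/\ell$. Hence
$$\mathbb E\Big||V^\tau|^2-\eta^2\sum_{j<\tau}\mathbb E_j|\bar T^j|^2\Big|\le C\sqrt{\delta/\ell}=C\delta^{1/8}. \tag{18}$$

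*The mean.* We have $\sum_q(\mathbb E_jT_q^j)^2\le Ch$, and $(T_q^j)^2=4$ on a sharp crossing. By (13),
$$\mathbb E_j|\bar T^j|^2=\frac4\pi\sum_q\angle\big(a(\theta^j,k_q),a(\theta^j,k_{q+1})\big)+O\big(|r^j|^2+\omega^j+h\big).$$
Two unit vectors at distance $\varrho$ form an angle $\varrho+O(\varrho^3)$. The angle across cell $q$ and the sum of the angles between its successive layers are therefore both equal to $h_q\big(|\nabla\hat a(\theta^j,k_q)|+O(\omega^j+h)\big)$. Lemma 1 gives $\mathbb E\,\eta^2\sum_{j<\tau}|r^j|^2\le C\eta$. With (15), we obtain
$$\mathbb E\Big|\eta^2\sum_{j<\tau}\mathbb E_j|\bar T^j|^2-\frac4\pi\big(\Lambda(k_M)-\Lambda(k_0)\big)\Big|\le C\delta^{1/4}.$$
Combining this with (17) and (18) proves the theorem. ∎

### A.4 Proof of Proposition 3

By convergence of Euler's method, $a(\theta^0)$ tends uniformly to $a^\star$ as $L\to\infty$. By (5) and (6), $\nabla a(\theta^0)$ tends uniformly to $\dot a^\star$. Assumption 1 and compactness then give positive lower bounds, for large $L$, on the tangent kernel, on $|a_i|$ and on $|\nabla\hat a_i|$ at $\theta^0$. By Proposition 1, these bounds persist on a ball of fixed radius $\rho$. An angle is at least the corresponding chord, which proves the first claim.

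For sign descent, (12), (14), Lemma 1 and the inequality $\eta\log(2N)\le C\sqrt s$ give
$$\max_{j\le\tau}\|\theta^j-\theta^0\|_\infty\le C|r^0|+\Upsilon,\qquad\mathbb E\Upsilon\le Cs^{1/4}. \tag{19}$$
The same estimate is proved for Adam in Section A.9. Choose $\rho_0\le1$ with $C\rho_0\le\rho/2$. By Markov's inequality, with probability at least $1-Cs^{1/4}$, all iterates up to $\tau$ lie in the ball. Then $\theta^\tau$ is regular, so $\tau=N$. ∎

### A.5 Proof of Corollary 1

The functions $\Lambda_i$ are uniformly Lipschitz by Proposition 1. The weights are bounded and satisfy Proposition 2. This gives tightness. In the limit, $\mathbb E\operatorname{osc}_h(\theta)\le Ch^\alpha$ for every $\alpha<1/2$, and summing over dyadic $h$ proves the first claim.

For dyadic $t$, let $Q_l(t)$ be the sum of the squared increments of $\theta_i$ on $[0,t]$ at mesh $2^{-l}$. Apply Theorem 1 to the layers nearest to these dyadic points and pass to the limit. For $l$ large, this gives
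$$\mathbb E\Big|Q_l(t)-\frac4\pi\Lambda_i(t)\Big|\le C2^{-l/8}.$$
The errors are summable, so convergence holds almost surely at all dyadic $t$. It extends to every $t$ by monotonicity and the continuity of $\Lambda_i$.

Finally, fix $s'\in(0,S]$ and apply Proposition 3 to the first $\lfloor s'/\eta^2\rfloor$ steps. With probability at least $1-Cs'^{1/4}$, all slopes of $\Lambda_i$ on $[1/L,1]$ are at least $\lambda(s'-\eta^2)$. In the limit, with at least this probability, $\Lambda_i(t')-\Lambda_i(t)\ge\lambda s'(t'-t)$ for all $t<t'$. Letting $s'\to0$ proves the third claim. ∎

### A.6 Proof of Theorem 2

By (19) and Proposition 3, $\mathbb P(\tau=N)\to1$ and $\max_{j\le\tau}\|\theta^j-\theta^0\|_\infty\to0$ in probability. The latter also holds in $L^2$, since the iterates are bounded.

The computation preceding (10) gives $\mathbb E_j|r^{j+1}|^2\le(1-c\eta)|r^j|^2+C\eta^2$ for $j<\tau$. As $r^0=0$, induction yields $\mathbb E[|r^j|^2\mathbf 1_{j\le\tau}]\le C\eta$. Here $\mathcal E=s$. On $\{\tau=N\}$, the right side of (11) at $j=N$ is therefore $O_{\mathbb P}(\sqrt\eta+s)$. This is $o_{\mathbb P}(\sqrt s)$, because $\eta/s=1/(N\eta)\to0$ and $s\to0$.

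Put $\Pi_L=DG(\theta^0)$, which equals $\mathcal B\Gamma^{-1}\mathcal A$ at $\theta^0$. By orthogonality in $\mathcal H$, replacing $DG(\theta^l)$ with $\Pi_L$ in (11) costs $o_{\mathbb P}(\sqrt s)$. Thus (12) gives, in the uniform norm,
$$\frac{\theta^\tau-\theta^0}{\sqrt s}=-(I-\Pi_L)\frac{\mathcal M^\tau}{\sqrt s}+o_{\mathbb P}(1).$$

By (14), $\mathcal M^\tau/\sqrt s=N^{-1/2}\sum_{j<\tau}\Delta^j$ is tight. Its summands are $O(N^{-1/2})$. By (13), the averages over $j$ of the conditional covariances of $\Delta^j$, at layers nearest to fixed depths, converge in probability to the covariances of $Z$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives convergence of the finite-dimensional distributions, so $\mathcal M^\tau/\sqrt s\to Z$ in law.

The operators $\Pi_L$ are uniformly bounded, and they converge strongly to $\Pi$ on continuous functions by convergence of Riemann sums. Since $Z$ and $-Z$ have the same law, the result follows. ∎

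### A.7 Proof of Proposition 4

Index the samples by $b$, and write $h_b(t)$ for their trajectories.

(a) The determinant of $\sum_{p,q}\int_0^1a_{pq}^\star a_{pq}^{\star\top}$ is real analytic in $(W,x)$, so it suffices to find one point where it is nonzero. Take $W=e_1e_1^\top$, with distinct positive $x_{b,1}$ and with $x_{b,2}=1$. Then $\sinh h_{b,1}(t)=e^t\sinh x_{b,1}$, so
$$\varphi_b(t):=\tanh h_{b,1}(t)=(1+\kappa_be^{-2t})^{-1/2},\qquad\kappa_b=(\sinh x_{b,1})^{-2}.$$
Block $b$ of $J_t$ is $\operatorname{diag}(\varphi_b(1)/\varphi_b(t),1,\dots,1)$. Consequently
$$a_{p1}^\star(t)=\big(\varphi_b(t)e_p\big)_b\quad(p\ge2),\qquad a_{12}^\star(t)=\tanh(1)\Big(\frac{\varphi_b(1)}{\varphi_b(t)}e_1\Big)_b .$$
Each of the families $(\varphi_b)$ and $(1/\varphi_b)$ is linearly independent. Indeed, as analytic functions of $e^{-2t}$, their Taylor coefficients at zero are nonzero multiples of the powers of the distinct numbers $\kappa_b$. The displayed vectors therefore span $\mathbb R^{nd}$.

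(b) Fix $W$ with no zero entry. For each $q$, consider the inputs such that $h_{1,q}(t)=h_{2,q}(t)=0$ for some $t$. They form the image, under the backward flow, of the product of $[0,1]$ with a subspace of codimension two. This is a null set.

For all other inputs and every $t,q$, some sample has $\sigma(h_{b,q}(t))\ne0$. In that block, $f_{pq}$ is a nonzero multiple of $e_p$. By (3), for $p'\ne p$, coordinate $p'$ of $J_t^{-1}\dot a_{pq}^\star$ in the same block equals
$$-W_{p'p}\,\sigma'(h_{b,p})\,\sigma(h_{b,q})\ne0 .$$
Hence $a_{pq}^\star(t)$ and $\dot a_{pq}^\star(t)$ are linearly independent. ∎

### A.8 Proof of Proposition 5

Let $g_q=\varsigma(w+\zeta_q)$, with independent standard Gaussian $\zeta_q$, and put $U(\mu,\nu)=\mu/\sqrt\nu$. After $l$ steps of (2) with such gradients, the state has the law of
$$X_l=\Big(\beta_1^l\mu+(1-\beta_1)\sum_{q<l}\beta_1^qg_q,\ \ \beta_2^l\nu+\nu_l\Big),\qquad\nu_l=(1-\beta_2)\sum_{q<l}\beta_2^qg_q^2 .$$
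Define
$$\psi(w)=\mathbb EU(X_\infty),\qquad\chi=\sum_{l\ge1}\mathbb E\big[U(X_l)-U(X_\infty)\big].$$
By scale invariance, $\psi$ does not depend on $\varsigma$.

The $g_q$ have bounded densities, so $\mathbb P(\nu_l\le z)\le C_{l_0}z^{l_0/2}$ for $l\ge l_0$. Thus $\nu_\infty$ has all negative moments, and $\nu_l^{-4}$ is bounded in $L^2$ for $l\ge20$, locally uniformly in $(\varsigma,w)$. These bounds give the uniform integrability needed to differentiate under the expectations below. In particular, $\psi$ is smooth.

The derivatives of $U$ up to order three are bounded by $C(1+|\mu|)(1+\nu^{-4})$. With $\beta=\max(\beta_1,\beta_2)$, the difference $X_l-X_\infty$ and its first two derivatives in $(\mu,\nu,\varsigma,w)$ are $O(\beta^l(1+|\mu|+\nu))$ in every $L^p$. On the segment from $X_l$ to $X_\infty$, the second coordinate is at least $\nu_l$. Write $U(X_l)-U(X_\infty)$ as an integral along this segment and apply Hölder's inequality. For $l\ge20$, term $l$ of the series and its first two derivatives are then at most $C\beta^l(1+|\mu|+\nu)^2$.

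For $l<20$, the second coordinate of $X_l$ is at least $\beta_2^{20}\nu$. Bounding $\mathbb EU(X_l)$ and $\psi$ separately gives $C(1+|\mu|)(1+\nu^{-4})$ for the term and its first two derivatives. This proves convergence of the series and the stated bounds. The identity for $\chi$ follows from the Markov property by shifting the series.

Finally, take $\varsigma=1$ and condition on all the $|g_q|$:
$$\psi(w)=(1-\beta_1)\sum_{q\ge0}\beta_1^q\ \mathbb E\,\frac{|g_q|\tanh(w|g_q|)}{\sqrt{\nu_\infty}} .$$
Hence $\psi$ is odd and positive on $(0,\infty)$. Dividing by $w$ and applying Fatou's lemma gives $\psi'(0)>0$. ∎

### A.9 Proof of Theorem 3

Let $j_0$ be a large constant. Call a family of random variables *tame* if, for any prescribed $p$, it is bounded in $L^p$ uniformly in $j,L,\eta,N$, once $j_0$ is large enough. Finite sums, finite products and deterministic weighted averages of tame families are tame. Only finitely many moments are used, so a single $j_0$ suffices. Define
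$$\vartheta^j=\theta^0-\eta\sum_{j_0\le l<j}u^l .$$
Then $\|\theta^j-\vartheta^j\|_\infty\le C\eta$ for $j\le\tau$. We prove the theorem with $\vartheta=\vartheta^\tau$.

*Step 1: the memory.* For $j_0\le j\le\tau$, consider, entry by entry,
$$Y^j=\big(\mu^j,\ \nu^j,\ |a(\theta^j)|,\ \langle\hat a(\theta^j),r^j\rangle\big).$$
For $j<\tau$, let $Y^{j+}$ be the same vector with $\mu^{j+1},\nu^{j+1}$ in place of $\mu^j,\nu^j$. Since $\|g^l\|_{\rm Lip}\le C(1+|\xi^l|)$, the Lipschitz norms of $Y^j$ and $Y^{j+}$ are tame. Proposition 1 also gives $\|Y^{j+1}-Y^{j+}\|_{\rm Lip}\le C\eta$.

If an entry $\nu^j(k)$ is at most $z$, then each of the last $j_0$ gradients at that entry is $O(\sqrt z)$. Each is conditionally Gaussian with standard deviation at least $\lambda$. Thus $\mathbb P(j\le\tau,\ \nu^j(k)\le z)\le C_{j_0}z^{j_0/2}$, and $1/\nu^j(k)$ is tame uniformly in $k$. The inequality
$$\max_k\frac1{\nu^j(k)}\le\frac1{\nu^j(1)}+\frac1L\sum_k\frac{|\nabla\nu^j(k)|}{\nu^j(k)\,\nu^j(k+1)}$$
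shows that $\|1/\nu^j\|_\infty$ is tame too. By Proposition 5, the $C^2$ norms of $U$, $\chi$ and $\psi$ on the convex hull of the values of $Y^j,Y^{j+},Y^{j+1}$ are therefore tame.

For $j\ge j_0$, put
$$\chi^j=\chi(Y^j),\qquad\Delta^j=u^j+\chi(Y^{j+})-\chi^j-b(\theta^j),\qquad e^j=\chi(Y^{j+1})-\chi(Y^{j+}).$$
Proposition 5 says that $\mathbb E_j\Delta^j=0$, and by definition
$$u^j=b(\theta^j)+\Delta^j+\chi^j-\chi^{j+1}+e^j. \tag{20}$$
By (6), $\|\chi^j\|_{\rm Lip}$ and $\|\Delta^j\|_{\rm Lip}$ are tame. So is $\|e^j\|_{\rm Lip}/\eta$, as we see by writing $e^j$ as an average of $D\chi$ applied to $Y^{j+1}-Y^{j+}$.

Set $\chi^j=\Delta^j=0$ for $j<j_0$. Then (8) holds with $\varepsilon^j=e^j+(c_j-1)u^j$ for $j\ge j_0$, and with $\|\varepsilon^j\|_\infty$ tame for $j<j_0$. Lemma 1 therefore applies. Summing (8), and using that lemma and (4) in $\mathcal H$, proves (19) for Adam.

*Step 2: a Hölder bound.* Let $\Xi^j=\Delta^j-DG(\theta^j)[\Delta^j]$. These are martingale differences with tame Lipschitz norms. Sum (20) and apply the second bound of Lemma 1 to obtain
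$$\vartheta^j=-\eta\sum_{l<j}\Xi^l+A^j,\qquad\max_{j\le\tau}\|A^j\|_{\rm Lip}\ \text{tame}. \tag{21}$$
Here we used $N\eta^2\le S$ for the terms $e^l$, and $\eta\max_l\|\chi^l\|_{\rm Lip}\le(\eta^2\sum_l\|\chi^l\|_{\rm Lip}^2)^{1/2}$ for the boundary terms. By (4), $\max_j\|\vartheta^j\|_{\mathcal H}$ is tame.

Now introduce a norm that tolerates jumps of size $\eta$:
$$\|v\|_*=\|v\|_\infty+\max_{k,k'}\frac{|v(k)-v(k')|}{\sqrt{|k-k'|/L}+\eta}.$$
It is submultiplicative and at most $\|v\|_{\rm Lip}$. Since $\|\theta^j-\vartheta^j\|_\infty\le C\eta$, the variable $\max_{j\le\tau}\|\theta^j\|_*$ is tame.

*Step 3: from Hölder to Lipschitz.* By (7), the $*$-norms of $\nabla a$, $\nabla\hat a$ and $\nabla|a|$ at $\theta^j$ are tame. By (2), so are those of $\nabla Y^j$ and $\nabla Y^{j+}$. When (6) is applied to $U$, $\chi$ or $\psi$ at these sequences, its first factor has a tame Lipschitz norm by Step 1. Hence $\|\nabla\Delta^j\|_*$ is tame.

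Differentiating (7) and using $G_i(k)=\langle\hat a_i(k),\Gamma^{-1}r\rangle$, we also find
$$\|\nabla DG(\theta)[u]\|_*\le C(1+\|\theta\|_*)\|u\|_* .$$
Thus $\|\nabla\Xi^j\|_*$ is tame.

Let $X=\eta\sum_{j<\tau}\nabla\Xi^j$, interpolated linearly. Inequality (4) gives
$$\|X(0)\|_{L^4}\le C,\qquad\|X(t)-X(t')\|_{L^4}\le C\big(|t-t'|^{1/2}+\eta\big).$$
On the grid of mesh $1/\lceil\eta^{-2}\rceil$, the term $\eta$ can be absorbed into the first. Kolmogorov's criterion then bounds the expected maximum of $|X|$ on this grid. Within every cell, the triangle inequality bounds the oscillation of $X$ by $C\eta^2\sum_{j<\tau}\|\nabla\Xi^j\|_*$, whose mean is at most $C$. Therefore $\mathbb E\|X\|_\infty\le C$.

Together with (21) and $\|\vartheta^\tau\|_\infty\le C$, this gives $\mathbb E\|\vartheta^\tau\|_{\rm Lip}\le C$. The statement on limits follows because the Lipschitz norm is lower semicontinuous for uniform convergence. ∎

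### A.10 Proof of Proposition 6

Fix $i$. By Assumption 1, for large $L$ there are two layers whose initial sensitivities form an angle bounded away from zero. The direction of $r^0+\xi^0$ has a density bounded below. With probability at least $c$, the sequence $g_i^0$ therefore changes sign between two successive layers. Let $k_*$ and $k_*+1$ be the first such pair. Since $c_0u^0=\operatorname{sign}(g^0)$, the first update differs by exactly $2\eta$ between these layers.

The index $k_*$ depends only on $\xi^0$. For $1\le j<\tau$, the variable $g_i^j(k_*)$ is thus conditionally Gaussian with standard deviation at least $\lambda$. Consequently $\nu_i^{j+1}(k_*)\ge(1-\beta_2)g_i^j(k_*)^2$ is bounded away from zero in probability, uniformly in $L$. The variables $\mu_i^{j+1}$ and $\nu_i^{j+1}$ are bounded in probability and change by $O_{\mathbb P}(1/L)$ between the two layers. Hence $u_i^j(k_*+1)-u_i^j(k_*)\to0$ in probability.

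There are at most $N$ such steps, and the initial weights differ by $O(1/L)$ between the two layers. On the event considered, $|\theta_i^\tau(k_*+1)-\theta_i^\tau(k_*)|$ therefore tends to $2\eta$ in probability. ∎
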